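# A TOPOLOGICAL LYUSTERNIK THEOREM AT IRREGULAR POINTS: ESSENTIALLY INDEFINITE MAPPINGS AND ENDPOINT MAPPINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that in infinite dimensions a nonlinear mapping can be made linear by a homeomorphic change of variables at points where its derivative is not onto. Consider a mapping between Banach spaces with Lipschitzian derivative, at a point of finite corank with complemented kernel. We prove that the mapping is locally equivalent to a surjective linear operator if its singular part is close enough, in the $C^{1,1}$ sense, to an *essentially indefinite* quadratic model. This means that every nonzero linear combination of the components of the model is uniformly positive on an infinite-dimensional subspace of the kernel. For $C^2$ mappings on Hilbert space, this condition is necessary and sufficient for the equivalence to hold and to persist under small quadratic perturbations. We obtain the same linear representation for the endpoint mapping of every smooth driftless bracket-generating system, at every control in $L^p$, $1<p<\infty$. In particular, the horizontal paths joining two given points form a topological Hilbert manifold, abnormal paths included.

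**Key words:** $C^{1,1}$-mapping, 2-regularity, representation theorem, topological submersion, essential numerical range, endpoint mapping.

**AMS subject classifications.** 47J07, 46T20, 57N20, 53C17.

# 1 Introduction

Let $X$ and $Y$ be real Banach spaces, $V$ a neighborhood of $\bar x\in X$, and $F:V\to Y$ a continuously differentiable mapping. If $F'(\bar x)$ is onto and has a complemented kernel, the inverse function theorem gives local coordinates in which $F$ is affine. We ask whether this conclusion can survive at an *irregular* point, where $\operatorname{im}F'(\bar x)\ne Y$.

**Definition 1.1** *The mapping $F$ is* topologically regular at $\bar x$ *if there are a surjective $\Psi\in\mathcal L(X,Y)$ and a homeomorphism $\varphi$ from a neighborhood of $0$ in $X$ onto a neighborhood of $\bar x$ such that*

$$\varphi(0)=\bar x,\qquad F(\varphi(x))=F(\bar x)+\Psi x. \tag{1.1}$$

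Under (1.1), $F$ is open at all points near $\bar x$. Its level sets there are topological manifolds, and $\varphi$ parametrizes all of them at once. At an irregular point with $\operatorname{im}F'(\bar x)$ closed, $\varphi$ cannot be Lipschitzian: (1.1) and differentiability would then give $\operatorname{im}F'(\bar x)=Y$.

Existing theory describes irregular points in other terms. Under 2-regularity, Avakov [6] proved a covering theorem, and the level set can be compared with the zero cone of a quadratic mapping [9, 12]. Izmailov and Solodov [13] extended the theory to mappings with Lipschitzian derivatives. Their representation theorem expresses $F\circ\varphi$, on a cone, through the second-order model of $F$. It does not assert that $\varphi$ is injective, or continuous away from the origin. Lower bounds on the indices of the second derivative give covering and square-root metric regularity [2, 4, 5]; see [19] for recent higher-order covering results. None of these results gives (1.1). Indeed, $\|u\|^2-\|v\|^2$ on $\mathbf R^k\times\mathbf R^k$ is 2-regular, but not topologically regular at the origin.

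We prove (1.1) for two classes of irregular points.

The first class consists of points of finite corank with an essentially indefinite second-order model (Theorem 2.1). There, $\Psi$ can be taken to be the operator $\Psi_2(h)$ by which 2-regularity is defined in [13]. In Hilbert space our condition is exact for the stable form of (1.1). For a single function with invertible Hessian, the result reflects the familiar invisibility, in Morse theory, of critical points with infinite index and coindex. For several equations there is no Morse lemma to start from, and the critical points need not be isolated.

The second class consists of all controls of a driftless bracket-generating system, in $L^p$ with $1<p<\infty$ (Theorem 4.1). The closest results we know concern homotopy properties: the endpoint mapping is a Hurewicz fibration [10, 8], and certain singular curves are homotopically invisible [1]. We determine its local homeomorphism type. By contrast, it is not known in general whether almost every level set is smooth; see [15] on the sub-Riemannian Sard conjecture.

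Section 2 states the first result and proves its necessity part. Section 3 proves sufficiency. Section 4, which is independent of Section 3, treats control systems.

A closed subset of a metric space is a *Z-set* if every continuous mapping from the Hilbert cube into the space can be uniformly approximated by continuous mappings that miss the subset. The following classical facts are all that we need from infinite-dimensional topology.

**Theorem 1.1 (Klee [14], Anderson, Kadec; see [7])** *The unit sphere and the closed unit ball of $\ell_2$ are homeomorphic to $\ell_2$. Every homeomorphism between two Z-sets of $\ell_2$ extends to a homeomorphism of $\ell_2$. Every separable infinite-dimensional Banach space is homeomorphic to $\ell_2$.*

# 2 Essential Indefiniteness and Topological Regularity

Our hypotheses in Sections 2 and 3 are the following.

(H1) $F$ is Fréchet-differentiable on $V$, and $F'$ is Lipschitzian on $V$.

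(H2) $Y_1=\operatorname{im}F'(\bar x)$ is closed and has finite codimension $m\ge1$.

(H3) $Z=\ker F'(\bar x)$ has a closed complement $X_1$ in $X$.

Hypothesis (H3) is automatic if $X$ is a Hilbert space or $\dim Y<\infty$. Fix a complement $Y_2$ of $Y_1$ and identify it with Euclidean $\mathbf R^m$. Let $P$ be the projector onto $Y_2$ along $Y_1$.

Let $Q:X\to Y_2$ be a continuous quadratic mapping, so that $Q(x)=Q[x,x]$ with $Q[\cdot,\cdot]$ symmetric and bilinear. The *deviation* $\operatorname{dev}(F,Q)$ is the limit, as $\delta\to0$, of the Lipschitz constant of

$$x\mapsto PF'(x)-Q'(x-\bar x)$$

on the ball of radius $\delta$ about $\bar x$. It is zero if $F$ is of class $C^2$ and $Q=\frac12PF''(\bar x)$.

**Definition 2.1** *The mapping $Q$ is* essentially indefinite on $Z$ *if for every $\lambda\in\mathbf R^m\setminus\{0\}$ there are $c>0$ and an infinite-dimensional subspace of $Z$ on which $\langle\lambda,Q(z)\rangle\ge c\|z\|^2$.*

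In Hilbert space, this says that $0$ is an interior point of the joint essential numerical range of the operators defining $Q|_Z$.

**Theorem 2.1** *Assume (H1)–(H3).*

*(a) Let $Q$ be essentially indefinite on $Z$. There is $\varepsilon>0$, depending only on $Q|_Z$, such that if $\operatorname{dev}(F,Q)<\varepsilon$, then $F$ is topologically regular at $\bar x$. Moreover, (1.1) can be achieved with*

$$\Psi=F'(\bar x)+\Lambda$$

*for any $\Lambda\in\mathcal L(X,Y_2)$ such that $\Lambda(Z)=Y_2$.*

*(b) Let $X$ be a Hilbert space and $\operatorname{dev}(F,Q)=0$. If $Q$ is not essentially indefinite on $Z$, there are quadratic mappings $R:X\to Y_2$ of arbitrarily small norm for which $F+R(\cdot-\bar x)$ is not topologically regular at $\bar x$.*

*In particular, if $X$ is a Hilbert space and $\operatorname{dev}(F,Q)=0$, then $F+R(\cdot-\bar x)$ is topologically regular at $\bar x$ for all sufficiently small quadratic $R:X\to Y_2$ if and only if $Q$ is essentially indefinite on $Z$.*

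**Remark 2.1** In [13], $F$ is called 2-regular with respect to $h$ if the operator

$$\Psi_2(h)=F'(\bar x)+(PF')'(\bar x;h)$$

is onto. Here the second term is a directional derivative of $PF'$. For any such $h$, part (a) applies with $\Lambda=(PF')'(\bar x;h)$. Under its assumptions, therefore,

$$F(\varphi(x))=F(\bar x)+\Psi_2(h)x$$

on a full neighborhood of the origin.

**Example 2.1** On $X=L^2(0,1)$, consider

$$F_i(x)=\int_0^1\Big(\cos(2\pi is)\,x(s)^2-\gamma\,(\min\{0,x(s)\})^2\Big)\,ds,\qquad i=1,\dots,m.$$

Then $F'(0)=0$, and for $\gamma\neq0$ the mapping is not twice differentiable at $0$. Let $Q$ be the mapping obtained for $\gamma=0$. A nonzero trigonometric polynomial of mean zero is bounded below by a positive constant on some interval. Hence $Q$ is essentially indefinite. Since $\operatorname{dev}(F,Q)\le2\sqrt m\,|\gamma|$, the mapping $F$ is topologically regular at $0$ for all small $\gamma$.

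Both parts of the theorem use the Lyapunov–Schmidt reduction. From now on, $\bar x=0$ and $F(0)=0$. Let $\Pi$ be the projector onto $Z$ along $X_1$. The mapping

$$x\mapsto\Pi x+(F'(0)|_{X_1})^{-1}(I-P)F(x)$$

has derivative $I$ at $0$. It therefore has a local inverse $\omega$ with Lipschitzian derivative and $\omega'(0)=I$. With $\hat F=PF\circ\omega$, we obtain

$$F(\omega(x))=F'(0)x+\hat F(x). \tag{2.1}$$

Furthermore,

$$\hat F'-Q'=(PF'-Q')(\omega)\,\omega'+Q'(\omega)(\omega'-I)+Q'(\omega-\mathrm{id}).$$

On shrinking balls about $0$, the Lipschitz constants of the last two terms tend to zero. The first factor of the first term vanishes at $0$. It follows that

$$\operatorname{dev}(\hat F,Q)\le\operatorname{dev}(F,Q). \tag{2.2}$$

**Proof.** [of Theorem 2.1(b).] Take a unit vector $\lambda$ for which the condition of Definition 2.1 fails. Let $S$ be the self-adjoint operator on $Z$ representing $\langle\lambda,Q\rangle$. Its spectral subspace for $[\delta,\infty)$ is finite-dimensional for every $\delta>0$. We can thus choose an arbitrarily small $\delta>0$ outside its spectrum. Then $Z=Z_+\oplus Z_-$, where $\dim Z_+<\infty$, and $S-\delta I$ is uniformly positive on $Z_+$ and uniformly negative on $Z_-$.

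Put $R(x)=-\delta\|x\|^2\lambda$. This perturbation does not change $\omega$. For small $z\in Z$,

$$f(z):=\langle\lambda,P(F+R)(\omega(z))\rangle=\langle(S-\delta I)z,z\rangle+o(\|z\|^2).$$

Suppose that $F+R$ satisfies (1.1). By (2.1), $f$ is then equivalent, through a local homeomorphism, to a nonzero linear functional on $\ker((I-P)\Psi)$. So $0$ has arbitrarily small neighborhoods in $Z$ whose intersections with $\{f>0\}$ are nonempty and contractible.

Near $0$, the set $\{f>0\}$ misses $Z_-$. If $Z_+=\{0\}$, this is already a contradiction. Otherwise $\{f>0\}$ contains every small sphere of $Z_+$ centered at $0$. Projecting a contraction of such a sphere onto $Z_+$ contracts it in $Z_+\setminus\{0\}$. This is impossible because $\dim Z_+<\infty$. ∎

# 3 The Representation Theorem

We first linearize one particular quadratic mapping $q$. We then show that a large class of mappings $G$ absorb $q$, in the sense that $G(t)$ is equivalent to $G(t)+q(t')$.

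Fix traceless symmetric matrices $\Gamma_1,\dots,\Gamma_m$ of order $2^m$ with

$$\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I .$$

These form a Clifford system; cf. [11]. For instance, take for $\Gamma_i$ the Kronecker product of $i-1$ factors $\operatorname{diag}(1,-1)$, one factor $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $m-i$ identity factors.

Let these matrices act diagonally on the Hilbert space $T=\ell_2(\mathbf R^{2^m})$. Define

$$\Gamma(\lambda)=\sum_i\lambda_i\Gamma_i,\qquad q(t)=(\langle\Gamma_it,t\rangle)_{i=1}^m .$$

For $\lambda\in S^{m-1}$, the operator $\Gamma(\lambda)$ is a symmetric involution. Its eigenspaces $E_\pm(\lambda)$ are infinite-dimensional. If $\mu\perp\lambda$, then $\Gamma(\mu)$ maps each of them into the other. Writing $t=t_++t_-$ accordingly, we have

$$\langle\lambda,q(t)\rangle=\|t_+\|^2-\|t_-\|^2,\qquad \langle\mu,q(t)\rangle=2\langle\Gamma(\mu)t_+,t_-\rangle\quad(\mu\perp\lambda). \tag{3.1}$$

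A family of homeomorphisms is called *continuous* if the mappings and their inverses are jointly continuous in the point and the parameter.

**Lemma 3.1** *There is a homeomorphism $T\to\mathbf R^m\times\ell_2$ whose first component is $q$.*

**Proof.** Let $N=q^{-1}(0)$. We construct a homeomorphism $\Xi:\mathbf R^m\times N\to T$ with $q(\Xi(y,z))=y$, and show that $N$ is homeomorphic to $\ell_2$.

Put $\Xi(0,z)=z$. For $y\neq0$ and $\|z\|^2\ge|y|$, decompose $z$ with respect to $\lambda=y/|y|$ and put

$$\Xi(y,z)=\big(1+2|y|/\|z\|^2\big)^{1/2}z_++z_- .$$

By (3.1), $q(\Xi)=y$ and $\|\Xi\|^2=\|z\|^2+|y|$. This maps $\{\|z\|^2\ge|y|\}$ homeomorphically onto $\{\|t\|^2\ge2|q(t)|\}$. For $q(t)\ne0$, the inverse is

$$y=q(t),\qquad z=\frac{\|t_-\|}{\|t_+\|}\,t_++t_-.$$

Both directions are continuous at $y=0$. At nonzero points this is because the scalar factors tend to $1$, and at the origin it follows from the norm identity.

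To fill in the remaining region, let

$$D=\{z\in N\mid\|z\|\le1\},\qquad D_\lambda=\{t\mid q(t)=\lambda,\ \|t\|^2\le2\}.$$

Let $\partial D$ and $\partial D_\lambda$ be the subsets on which the inequalities are equalities. It suffices to find a continuous family of homeomorphisms $f_\lambda:D\to D_\lambda$, $\lambda\in S^{m-1}$, that agree with $\Xi(\lambda,\cdot)$ on $\partial D$. Indeed, for $\|z\|^2\le r$, $r>0$, we can then put

$$\Xi(r\lambda,z)=\sqrt r\,f_\lambda(z/\sqrt r).$$

Continuity at the origin, in both directions, follows from $r\le\|\Xi\|^2\le2r$.

Fix $\lambda$, and let $\Sigma$ be the unit sphere of $E_+(\lambda)$. By (3.1), the points of $D_\lambda$ are

$$(1+\|w\|^2)^{1/2}e+w,\qquad e\in\Sigma,\quad w\in W_e,\quad\|w\|^2\le1/2,$$

where $W_e$ is the orthogonal complement of $\{\Gamma(\mu)e\mid\mu\perp\lambda\}$ in $E_-(\lambda)$. The spaces $W_e$ form a Hilbert bundle over the contractible space $\Sigma$, so this bundle is isometrically trivial. Hence $D_\lambda$ is the product of $\Sigma$ and a closed Hilbert ball, and $\partial D_\lambda$ is a product of two Hilbert spheres.

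By Theorem 1.1, $D_\lambda$ is homeomorphic to $\ell_2$, and $\partial D\cong\partial D_\lambda$ is homeomorphic to the sphere of $\ell_2$. Extending the latter homeomorphism radially, we see that $D$ and $N$ are homeomorphic to $\ell_2$. Radial contraction of $z$, respectively $w$, shows that $\partial D$ and $\partial D_\lambda$ are Z-sets. So Theorem 1.1 provides $f_\lambda$ for each individual $\lambda$.

We now make the choice continuous. Fix $\lambda_0$. For $\lambda\ne-\lambda_0$, put

$$\nu=\frac{\lambda+\lambda_0}{|\lambda+\lambda_0|},\qquad O_\lambda=\Gamma(\nu)\Gamma(\lambda_0).$$

For unit $\nu$ we have $q(\Gamma(\nu)t)=2\langle\nu,q(t)\rangle\nu-q(t)$. Thus the orthogonal operator $O_\lambda$ preserves $D$, maps $D_{\lambda_0}$ onto $D_\lambda$, and conjugates $\Gamma(\lambda_0)$ to $\Gamma(\lambda)$. Consequently

$$f^+_\lambda=O_\lambda f_{\lambda_0}O_\lambda^{-1}$$

is a suitable family for $\lambda\ne-\lambda_0$. Starting from $-\lambda_0$, we obtain a suitable family $f^-_\lambda$ for $\lambda\ne\lambda_0$.

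These are joined by Alexander's trick. Where both are defined, $a_\lambda=(f_\lambda^+)^{-1}f^-_\lambda$ fixes $\partial D$ pointwise. Put $a_\lambda^0=\mathrm{id}$. For $0<\tau\le1$, put $a^\tau_\lambda(z)=\tau a_\lambda(z/\tau)$ if $\|z\|\le\tau$, and $a^\tau_\lambda(z)=z$ otherwise. Choose a continuous $\tau:S^{m-1}\to[0,1]$ equal to $0$ near $\lambda_0$ and to $1$ near $-\lambda_0$. The family $f_\lambda^+a_\lambda^{\tau(\lambda)}$, understood as $f_\lambda^+$ near $\lambda_0$ and as $f_\lambda^-$ near $-\lambda_0$, has the required properties. ∎

The next theorem is global, allows parameters, and involves no second derivatives. Its assumption (3.3) is a strong convexity–concavity condition.

**Theorem 3.1** *Let $B$ be a metric space. Let $G:B\times T\to\mathbf R^m$ be continuous and differentiable in $t$, with $G_t$ jointly continuous. Write $g_\lambda(b,t)=G_t(b,t)^*\lambda$. Suppose that there are $c,L>0$ such that, for all $b\in B$, $\lambda\in S^{m-1}$ and $t,t'\in T$,*

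$$\|g_\lambda(b,t)-g_\lambda(b,t')\|\le L\|t-t'\|, \tag{3.2}$$

$$\langle g_\lambda(b,t)-g_\lambda(b,t'),\,\Gamma(\lambda)(t-t')\rangle\ge c\|t-t'\|^2. \tag{3.3}$$

*Then there is a homeomorphism $B\times T\to B\times\mathbf R^m\times\ell_2$ whose first two components are $b$ and $G(b,t)$.*

**Proof.** We may assume that $c\le2\le L$. Then

$$\tilde G(b,t,t')=G(b,t)+q(t')$$

satisfies (3.2) and (3.3) on $T\times T$, with $\Gamma(\lambda)$ acting on both factors. By Lemma 3.1, the conclusion holds for $\tilde G$: use $q(t')$ as a coordinate and translate it by $G(b,t)$. It is therefore enough to construct a continuous family of homeomorphisms $\Phi_b:T\to T\times T$ such that

$$\tilde G(b,\Phi_b(t))=G(b,t). \tag{3.4}$$

We often omit $b$. Below, $\eta\in(0,1)$ is a small constant depending only on $m$, $c$ and $L$.

*Step 1: the critical set.* The mapping $\Gamma(\lambda)g_\lambda$ is Lipschitzian and strongly monotone. It therefore has a unique zero $k(b,\lambda)$, and

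$$c\|t-k(b,\lambda)\|\le\|g_\lambda(b,t)\|\le L\|t-k(b,\lambda)\|. \tag{3.5}$$

By (3.5), $k$ is continuous and

$$\|k(b,\lambda)-k(b,\mu)\|\le a(b)|\lambda-\mu|,\qquad a(b)=1+c^{-1}\max_{\nu\in S^{m-1}}\|G_t(b,k(b,\nu))\|.$$

The function $a$ is continuous, and $K_b=k(b,S^{m-1})$ is compact. Put $\rho(b,t)=\operatorname{dist}(t,K_b)$. For $t\notin K_b$, define

$$J(b,t)=\int_{S^{m-1}}\|t-k(b,\lambda)\|^{-m}\,d\lambda,\qquad\theta=\eta\log(1+J),$$

where $d\lambda$ is the invariant probability measure. The function $\theta$ is positive and smooth in $t$. Moreover,

$$J\le\rho^{-m},\qquad\|\nabla_t\theta\|\le m\eta/\rho. \tag{3.6}$$

Suppose $\rho\le1$, and let $k(b,\mu)$ be a point of $K_b$ nearest to $t$. Integration over $|\lambda-\mu|\le\rho$ gives $J\ge\kappa(2a(b))^{-m}/\rho$, with $\kappa>0$ depending only on $m$. So $\theta$ extends continuously to $K_b$ by the value $+\infty$. Also, there are continuous functions $1\ge\delta_0(b)\ge\delta_1(b)\ge\dots>0$ such that

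$$\theta(b,t)\le n+1\quad\Longrightarrow\quad\rho(b,t)\ge\delta_n(b). \tag{3.7}$$

*Step 2: subspaces almost orthogonal to the critical set.* By partitioning the index set of $T$, choose linear isometries $j_{n,i}:T\to T$, $n,i\ge0$, that commute with $\Gamma_1,\dots,\Gamma_m$ and have mutually orthogonal ranges.

Fix $n$. Let $B_i$ be the set of those $b$ for which every $k\in K_b$ has a projection of norm less than $\eta2^{-n-2}\delta_n(b)$ onto the sum of the ranges of $j_{n,i'}$, $i'\ge i$. By compactness, the sets $B_i$ form an open cover of $B$. Take a subordinate locally finite partition of unity $(\chi_i)$, and put

$$j_n(b)=\sum_i\chi_i(b)^{1/2}j_{n,i}.$$

The isometries $j_n(b)$ depend continuously on $b$ and commute with every $\Gamma(\lambda)$. For different $n$, their ranges lie in fixed mutually orthogonal subspaces. Considering the least $i$ with $\chi_i(b)>0$, we get

$$\|j_n(b)^*k\|\le\eta2^{-n-2}\delta_n(b)\qquad\forall\,k\in K_b. \tag{3.8}$$

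*Step 3: a path of orthogonal operators.* We use a coordinate-switching device of the kind found in [3]. Write $t\in T$ as $(t^\perp;t_0,t_1,\dots)$, where $t_n=j_n(b)^*t$ and $t^\perp$ is the component orthogonal to the ranges of all the $j_n(b)$.

Choose a smooth $\alpha:[0,1]\to[0,\pi/2]$ with $|\alpha'|\le2$, equal to $0$ near $0$ and to $\pi/2$ near $1$. For $s\in[n,n+1]$, with $\alpha=\alpha(s-n)$, define $U(s):T\to T\times T$ by

$$U(s)t=\Big(\big(t^\perp;\,t_0,\dots,t_{n-1},\ t_n\sin\alpha-t_{n+1}\cos\alpha,\ -t_{n+2},-t_{n+3},\dots\big),\ \ t_n\cos\alpha+t_{n+1}\sin\alpha\Big).$$

The definitions agree at integer values of $s$. Each $U(s)$ is a surjective linear isometry that intertwines $\Gamma(\lambda)$. The path is smooth in $s$, and $U$ and $U^{-1}$ are strongly continuous in $(b,s)$. By (3.8), for $k\in K_b$ and $s\in[n,n+1]$,

$$\|U(s)k-(k,0)\|\le\eta2^{-n}\delta_n(b). \tag{3.9}$$

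Now let $t\notin K_b$, $s=\theta(b,t)$ and $n=\lfloor s\rfloor$. By (3.7), $\delta_n\le\rho$. Comparing $t$ with a nearest point of $K_b$ and using (3.8), we obtain

$$\|\partial_sU(s)t\|\le2\|(t_n,t_{n+1})\|\le4\rho. \tag{3.10}$$

*Step 4: an approximate solution of (3.4).* Define

$$\beta(t)=U(\theta(t))t\quad(t\notin K_b),\qquad\beta(t)=(t,0)\quad(t\in K_b).$$

For $t\notin K_b$ and every $k\in K_b$, relations (3.6), (3.7), (3.9) and (3.10) give

$$\|\beta(t)-(k,0)-U(\theta(t))(t-k)\|\le\eta\|t-k\|, \tag{3.11}$$

$$\|\beta'(t)-U(\theta(t))\|\le4m\eta. \tag{3.12}$$

In particular, $\beta(t)\notin K_b\times\{0\}$.

Conversely, let $w\notin K_b\times\{0\}$. The solutions of $\beta(t)=w$ correspond to the zeros of

$$\psi(s)=\theta(U(s)^{-1}w)-s,\qquad s\ge0 .$$

This is a continuous function with values in $(-\infty,+\infty]$, and $\psi(0)>0$. By (3.9), $U(s)^{-1}w$ stays away from $K_b$ for large $s$. Hence $\psi(s)\to-\infty$ by (3.6). At any zero, (3.6) and (3.10) give

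$$\psi'(s)\le4m\eta-1<0$$

for small $\eta$. So the zero is unique. Since $\psi$ changes sign there, the zero depends continuously on $(b,w)$.

Thus $\beta$ is bijective. By (3.11),

$$(1-\eta)\|t-k\|\le\|\beta(t)-(k,0)\|\le(1+\eta)\|t-k\|\qquad\forall\,k\in K_b.$$

Together with continuity of $k(b,\lambda)$, this gives joint continuity of $\beta$ and $\beta^{-1}$ at the critical points. We have obtained a continuous family of homeomorphisms $\beta:T\to T\times T$.

*Step 5: correction by Moser's path method* [16]. Put

$$G^1=\tilde G\circ\beta,\qquad\Delta=G^1-G,\qquad G^\tau=G+\tau\Delta\quad(0\le\tau\le1).$$

Fix $t\notin K_b$ and $\lambda\in S^{m-1}$. Let $k=k(b,\lambda)$, $d=t-k$ and $\tilde d=\beta(t)-(k,0)$. By (3.11) and (3.12),

$$\|\beta'(t)\Gamma(\lambda)d-\Gamma(\lambda)\tilde d\|\le(4m+1)\eta\|d\|.$$

The gradient of $\langle\lambda,\tilde G\rangle$ vanishes at $(k,0)$. Applying (3.2) and (3.3) to $\tilde G$, we get

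$$\langle\lambda,G^1_t(t)\Gamma(\lambda)d\rangle\ge\big(c(1-\eta)^2-L(1+\eta)(4m+1)\eta\big)\|d\|^2\ge\tfrac c2\|d\|^2$$

for small $\eta$. By (3.3), the same lower bound holds for $G$, and hence for every $G^\tau$. After decreasing $\eta$ if necessary, we therefore have

$$\tfrac c2\|t-k(b,\lambda)\|\le\|G^\tau_t(t)^*\lambda\|\le2L\|t-k(b,\lambda)\|. \tag{3.13}$$

The mapping $\Delta$ is continuous and vanishes on $K_b$. Consider the segment joining $t$ to a nearest point of $K_b$. It has length $\rho$ and meets $K_b$ only at its endpoint. All its points are within $2\|d\|$ of $k$. Integrating along it, by (3.5) and (3.13),

$$|\langle\lambda,\Delta(t)\rangle|\le6L\rho\|d\|\le C\rho\,\|G^\tau_t(t)^*\lambda\|,\qquad C=12L/c. \tag{3.14}$$

By homogeneity, the inequality between the outer terms holds for all $\lambda\in\mathbf R^m$.

By (3.13), $A=G_t^\tau(t)$ is onto. Put

$$\mu=(AA^*)^{-1}\Delta(t),\qquad v=-A^*\mu.$$

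Then $Av=-\Delta(t)$. By (3.14), $\|v\|^2=\langle\mu,\Delta(t)\rangle\le C\rho\|v\|$, so that

$$\|v(b,\tau,t)\|\le C\rho(b,t). \tag{3.15}$$

Outside the critical sets, $v$ is jointly continuous. It is also locally Lipschitzian in $t$, locally uniformly in $(b,\tau)$. This follows from (3.2) and the local boundedness of the first two $t$-derivatives of $\beta$.

Along a solution of $dt/d\tau=v$, (3.15) shows that $\rho$ changes by a factor between $e^{-C}$ and $e^C$. The solution thus stays away from $K_b$ and has bounded speed. Hence solutions exist on all of $[0,1]$, in either direction, and depend continuously on the data.

Let $f_b$ be the time-one mapping, extended by the identity on $K_b$. Both $f_b$ and its inverse move each point $t$ by at most $(e^C-1)\rho(b,t)$. So $(f_b)$ is a continuous family of homeomorphisms of $T$. Finally, along solutions,

$$\frac d{d\tau}G^\tau(t(\tau))=\Delta+Av=0 .$$

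Therefore $G^1\circ f_b=G$, and $\Phi_b=\beta\circ f_b$ satisfies (3.4). ∎

It remains to find the model $q$ inside an arbitrary essentially indefinite mapping. The argument below is of a type familiar from the theory of essential numerical ranges; see [17].

**Lemma 3.2** *If $Q$ is essentially indefinite on $Z$, there is $A\in\mathcal L(T,Z)$ such that*

$$|Q(At)-q(t)|\le\tfrac12\|t\|^2\qquad\forall\,t\in T. \tag{3.16}$$

*Any such $A$ has a bounded left inverse.*

**Proof.** For $\lambda\neq0$, take the closure of the subspace in Definition 2.1. On it, $\langle\lambda,Q\rangle$ is the square of an equivalent Hilbert norm. Choose an orthonormal sequence for this norm along which $Q$ converges to some $y_\lambda$. Then $\langle\lambda,y_\lambda\rangle=1$.

The convex cone generated by all the $y_\lambda$ lies in no closed half-space bounded by a hyperplane through $0$. It therefore equals $\mathbf R^m$. So we can choose finitely many of these vectors, $y^1,\dots,y^N$, and numbers $a_{i\nu}^\pm\ge0$ such that

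$$\pm e_i=\sum_\nu a^\pm_{i\nu}y^\nu,\qquad i=1,\dots,m,$$

where $e_1,\dots,e_m$ is the standard basis.

The $N$ corresponding sequences are weakly null in $Z$. Given $\delta>0$, we can thus select distinct terms $z_1,z_2,\dots$, taking them cyclically from these sequences, so that

$$|Q(z_j)-y^{\nu(j)}|\le\delta,\qquad|Q[z_j,z_l]|\le\delta2^{-j-l}\quad(j\ne l).$$

Here $\nu(j)$ indicates the sequence containing $z_j$. Using the $z_j$ as coordinate vectors, and identifying $T$ isometrically with $\ell_2$, we obtain a bounded operator $A_0:T^N\to Z$ with

$$\Big|Q(A_0u)-\sum_\nu\|u^\nu\|^2y^\nu\Big|\le2\delta\|u\|^2 .$$

The operators

$$M_\nu=\tfrac12\sum_i\big(a_{i\nu}^+(I+\Gamma_i)+a^-_{i\nu}(I-\Gamma_i)\big)$$

are positive semidefinite and independent of $\delta$. They satisfy $\sum_\nu\langle M_\nu t,t\rangle y^\nu=q(t)$. Hence

$$At=A_0(M_1^{1/2}t,\dots,M_N^{1/2}t)$$

satisfies (3.16) when $\delta$ is small.

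For unit $\lambda$, let $S_\lambda$ be the self-adjoint operator representing $\langle\lambda,Q(A\,\cdot)\rangle$. By (3.16),

$$\|S_\lambda-\Gamma(\lambda)\|\le1/2, \tag{3.17}$$

so $S_\lambda$ is invertible. A left inverse of $A$ sends $z$ to $S_\lambda^{-1}$ of the vector representing the functional $t\mapsto\langle\lambda,Q[z,At]\rangle$. ∎

**Proof.** [of Theorem 2.1(a).] Take $A$ from Lemma 3.2. Write $Z=Z_0\oplus A(T)$ with $Z_0$ closed, and let $B$ be a small open ball about $0$ in $X_1\oplus Z_0$. Define

$$r(b,t)=\hat F(b+At)-\hat F(b)-\hat F'(b)At-Q(At).$$

Both $r$ and $r_t$ vanish at $t=0$. Suppose $\operatorname{dev}(F,Q)<\varepsilon$. By (2.2), if $B$ and $\delta>0$ are small, then $r_t(b,\cdot)$ is Lipschitzian with constant $\varepsilon\|A\|^2$ on $\{\|t\|\le3\delta\}$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. On $B\times T$, put

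$$G(b,t)=\hat F(b)+\hat F'(b)At+Q(At)+\chi(\|t\|^2/\delta^2)\,r(b,t).$$

By the product rule, the $t$-derivative of the last term is globally Lipschitzian with constant $C_0\varepsilon\|A\|^2$, where $C_0$ depends only on $\chi$. Choose $\varepsilon$ so that this constant is $1/2$. By (3.17), conditions (3.2) and (3.3) then hold with $L=4$ and $c=1/2$. Also, $G(b,t)=\hat F(b+At)$ for $\|t\|<\delta$.

Apply Theorem 3.1. Translate the $\ell_2$ coordinate, and identify $\mathbf R^m\times\ell_2$ linearly with $T$. We obtain a homeomorphism $(b,\xi)\mapsto(b,t(b,\xi))$ of $B\times T$ such that $t(0,0)=0$ and $G(b,t(b,\xi))$ is a surjective continuous linear function of $\xi$ alone. Denote that function by $\Lambda_0(b+A\xi)$. Then $\Lambda_0\in\mathcal L(X,Y_2)$ and $\Lambda_0(Z)=Y_2$. Since $A(T)\subset Z$, identity (2.1) shows that

$$\varphi(b+A\xi)=\omega\big(b+At(b,\xi)\big)$$

satisfies (1.1) with $\Psi=F'(0)+\Lambda_0$.

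Finally, let $\Lambda(Z)=Y_2$. The kernels of $\Lambda|_Z$ and $\Lambda_0|_Z$ have the same finite codimension, so they have a common complement $W$ in $Z$. The operator

$$x\mapsto x+(\Lambda_0|_W)^{-1}(\Lambda-\Lambda_0)x$$

is an automorphism of $X$. It leaves $F'(0)x$ unchanged and transforms $\Lambda_0$ into $\Lambda$. Composing $\varphi$ with it completes the proof. ∎

**Remark 3.2** Suppose that $Y=\mathbf R^m$, that $Q$ is essentially indefinite on $X$, and that $F'-Q'$ has a sufficiently small Lipschitz constant on all of $X$. Then neither the reduction nor the cutoff is needed. Theorem 3.1 gives a homeomorphism of the whole of $X$ that transforms $F$ into a linear surjection. This applies to Example 2.1 for small $\gamma$.

# 4 Endpoint Mappings of Control Systems

Let $f_1,\dots,f_l$ be smooth vector fields on a smooth $n$-dimensional manifold $M$. Fix $x_0\in M$, and consider the system

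$$\dot x(t)=\sum_{i=1}^lu_i(t)f_i(x(t)),\qquad x(0)=x_0 .$$

Let $\mathcal U\subset L^p([0,1],\mathbf R^l)$ be the open set of controls whose trajectories exist on $[0,1]$. The endpoint mapping is $\mathcal E:\mathcal U\to M$, $\mathcal E(u)=x(1)$. We apply Definition 1.1 to it in local coordinates on $M$.

Theorem 2.1 does not cover this mapping. For $p=2$ its second derivative is a compact form, and so is never essentially indefinite. We use instead the self-similarity of the system in time.

**Theorem 4.1** *Let $1<p<\infty$ and $\bar u\in\mathcal U$. Suppose that $f_1,\dots,f_l$ and their iterated Lie brackets span the tangent space at $\mathcal E(\bar u)$. Then $\mathcal E$ is topologically regular at $\bar u$.*

*In particular, if the bracket condition holds at a point of $M$, then its preimage under $\mathcal E$, when nonempty, is a topological manifold modeled on $\ell_2$.*

We need the lifting and approximation theorems of Rothschild and Stein [18], in the following form. In coordinates near $\mathcal E(\bar u)$, there are smooth vector fields $\tilde f_i$ near $\bar\xi=(\mathcal E(\bar u),0)\in\mathbf R^n\times\mathbf R^j$ that project onto the $f_i$. There is also a free nilpotent group $\mathbf G$ of dimension $n+j$, with identity $0$, dilations $\delta_r$, and left-invariant generators $Y_i$. Finally, there are charts $\Theta_y$ with values in $\mathbf G$, depending smoothly on $y$ near $\bar\xi$, such that $\Theta_y(y)=0$ and

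$$r\,(\delta_{1/r}\circ\Theta_y)_*\tilde f_i\to Y_i\qquad(r\to0). \tag{4.1}$$

The convergence is in $C^1$ on compact sets, uniformly for $y$ near $\bar\xi$.

Fix a continuous homogeneous norm $|\cdot|$ on $\mathbf G$, and put $d_y(\xi)=|\Theta_y(\xi)|$. Let $e(\xi,v)$ be the endpoint of the lifted system with initial point $\xi$ and control $v$ on $[0,1]$. For controls, $\|\cdot\|$ denotes the $L^p$ norm.

**Lemma 4.1** *There is a continuous $\sigma:\mathbf G\to L^p([0,1],\mathbf R^l)$ with $\|\sigma(g)\|\le C|g|$ and the following properties, for $y$ near $\bar\xi$.*

*(a) If $d_y(\xi)+\|v\|_{L^1}$ is small enough, then*

$$d_y(e(\xi,v))\le C\,(d_y(\xi)+\|v\|_{L^1}).$$

*(b) For every $\vartheta>0$ there is $C_\vartheta$ such that, whenever $d_y(\xi)+\|z\|$ is small enough,*

$$d_y\big(e(\xi,\sigma(\Theta_y(\xi))+z)\big)\le\vartheta\,d_y(\xi)+C_\vartheta\|z\|.$$

*The constants and the smallness thresholds are uniform in $y$.*

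**Proof.** We construct $\sigma$ by the usual commutator motions; cf. [8]. Choose a basis $(Z_a)$ of the Lie algebra of $\mathbf G$ consisting of iterated brackets of the $Y_i$, with lengths $w_a$.

For $\tau_a\in\mathbf R$, form the corresponding iterated commutator of flows. Use time $|\tau_a|^{1/w_a}$ for each entry, with the sign of $\tau_a$ attached to the first entry. The result is $\exp(\tau_aZ_a+\text{terms of higher weight})$. Let $g(\tau)$ be the product of these elements in a fixed order.

By the Baker–Campbell–Hausdorff formula, the component of $\log g(\tau)$ of weight $w$ equals $\sum_{w_a=w}\tau_aZ_a$ plus a continuous function of the $\tau_a$ with $w_a<w$. So $\tau\mapsto g(\tau)$ is a homeomorphism onto $\mathbf G$. The element $g(\tau)$ is reached from $0$ by a piecewise constant control with fixed switching times, depending continuously on $\tau$.

Let $\sigma(g)$ be this control for the element $g^{-1}$. It steers $g$ to $0$ in the system defined by the $Y_i$. Moreover, $\sigma(\delta_rg)=r\sigma(g)$, which gives the asserted bound on $\|\sigma(g)\|$.

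For (a), rescale by $r=d_y(\xi)+\|v\|_{L^1}$, the case $r=0$ being trivial. The rescaled initial point has homogeneous norm at most $1$, and the control $v/r$ has $L^1$ norm at most $1$. The trajectories of the system $(Y_i)$ with such data remain in a fixed compact set. By (4.1) and Gronwall's inequality, the rescaled trajectories remain in a slightly larger one when $r$ is small.

For (b), suppose first that $d=d_y(\xi)>0$ and $\|z\|\le\delta d$. Rescale by $d$. As $d,\delta\to0$, the rescaled endpoint tends to $0$ uniformly, by (4.1), Gronwall's inequality and the choice of $\sigma$. So for a fixed small $\delta$ and all small $d$, the left-hand side in (b) is at most $\vartheta d$. In the remaining case $d\le\|z\|/\delta$, part (a) bounds it by $C_\vartheta\|z\|$. ∎

The proof of the theorem encodes a control by its deviations from a feedback law that steers towards the endpoint. It combines a Graves-type iteration with the idea, familiar from Toruńczyk's work on retracts [20], of passing to a space of convergent sequences.

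**Proof.** [of Theorem 4.1.] Put $w=2^{1-1/p}>1$. Let $\mathcal V$ be the Banach space of sequences $v=(v_k)_{k\ge0}$ in $L^p([0,1],\mathbf R^l)$ with norm

$$\|v\|_{\mathcal V}=\Big(\sum_k(w^k\|v_k\|)^p\Big)^{1/p}.$$

Note that $\sum_k\|v_k\|\le C\|v\|_{\mathcal V}$.

*Encoding.* For $(\xi_0,v)$ near $(\bar\xi,0)$, define

$$\xi_{k+1}=e(\xi_k,v_k),\qquad y=\lim_k\xi_k,\qquad z_k=v_k-\sigma(\Theta_y(\xi_k)). \tag{4.2}$$

The concatenation of the $v_k$ has small $L^1$ norm. So the limit exists, and it depends continuously on $(\xi_0,v)$. Running the trajectory backwards from $y$ and applying Lemma 4.1(a), we obtain

$$w^kd_y(\xi_k)\le C\sum_{i\ge k}w^{k-i}\,\big(w^i\|v_i\|\big). \tag{4.3}$$

The right-hand side is a convolution with a summable sequence. Hence $z\in\mathcal V$.

Each $z_k$ depends continuously on $(\xi_0,v)$. By (4.3), the sequence $(w^k\|z_k\|)$ has a majorant that depends continuously on $v$ in $\ell_p$. It follows that $z$ depends continuously on $(\xi_0,v)$ in $\mathcal V$.

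*Decoding.* Conversely, for $(\xi_0,y,z)$ near $(\bar\xi,\bar\xi,0)$, define recursively

$$v_k=z_k+\sigma(\Theta_y(\xi_k)),\qquad\xi_{k+1}=e(\xi_k,v_k). \tag{4.4}$$

Apply Lemma 4.1(b) with $\vartheta=1/(2w)$. By induction,

$$d_y(\xi_k)\le d_y(\xi_0)+2C_\vartheta\sup_i\|z_i\|,$$

so the lemma remains applicable at every step. It gives

$$w^kd_y(\xi_k)\le2^{-k}d_y(\xi_0)+C_\vartheta w\sum_{i<k}2^{-(k-1-i)}\big(w^i\|z_i\|\big).$$

Therefore $\xi_k\to y$ and $v\in\mathcal V$. The same majorant argument shows that $v$ depends continuously on $(\xi_0,y,z)$.

The mappings defined by (4.2) and (4.4) interchange $(\bar\xi,0)$ and $(\bar\xi,\bar\xi,0)$. They are inverse to each other wherever the compositions are defined. Hence

$$(\xi_0,v)\mapsto(\xi_0,y,z) \tag{4.5}$$

is a homeomorphism from an open neighborhood $\mathcal O$ of $(\bar\xi,0)$ onto an open set.

*Application to controls.* Given $t_0<1$, divide $[t_0,1)$ into consecutive intervals $I_k=[t_k,t_{k+1})$ of length $(1-t_0)2^{-k-1}$. To a control $u$, associate

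$$v_k(s)=|I_k|\,u(t_k+|I_k|s),\qquad s\in[0,1].$$

This is a linear isomorphism from $L^p([t_0,1],\mathbf R^l)$ onto $\mathcal V$, with

$$\|v\|_{\mathcal V}=\Big(\frac{1-t_0}2\Big)^{1-1/p}\|u\|_{L^p[t_0,1]}.$$

Put $\xi_0=(x(t_0),0)$. This is a continuous function of $u|_{[0,t_0]}$. The neighborhood $\mathcal O$ does not depend on $t_0$. We can therefore take $t_0$ so close to $1$ that $(\xi_0,v)\in\mathcal O$ for $u=\bar u$.

Since (4.5) preserves $\xi_0$, the mapping

$$u\mapsto\big(u|_{[0,t_0]},\,y,\,z\big)$$

is a homeomorphism from a neighborhood of $\bar u$ onto an open subset of

$$L^p([0,t_0],\mathbf R^l)\times\mathbf R^{n+j}\times\mathcal V .$$

Lifted trajectories project onto the original ones, so $\mathcal E(u)$ consists of the first $n$ coordinates of $y$. Thus $\mathcal E$ becomes a linear projection whose kernel is a separable infinite-dimensional Banach space. By Theorem 1.1, this kernel is homeomorphic to $\ell_2$, and also to the kernel of any continuous linear surjection $L^p([0,1],\mathbf R^l)\to\mathbf R^n$. Both assertions follow. ∎

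**Example 4.1** Consider the Martinet system

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2^2u_1,\qquad x(0)=0,$$

and its abnormal control $\bar u\equiv(1,0)$. Every control close to $\bar u$ in $L^\infty$ gives $x_3(1)\ge0$. So $\mathcal E$ is not even open at $\bar u$ in that topology, and Theorem 4.1 does not extend to $p=\infty$. For every $1<p<\infty$, the same mapping is linear in suitable continuous coordinates around $\bar u$.

Theorem 4.1 is local, and does not assert that $\mathcal E$ is a fiber bundle over $M$. We also leave open the characterization of topological regularity for general mappings with compact second-order models, and at points of infinite corank.

## References

[1] A.A. Agrachev, F. Boarotto, and A. Lerario. Homotopically invisible singular curves. *Calculus of Variations and Partial Differential Equations*, 56, 2017.

[2] A.A. Agrachev and A.V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 13:635–690, 1996.

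[3] R.D. Anderson and R. Schori. Factors of infinite-dimensional manifolds. *Transactions of the American Mathematical Society*, 142:315–330, 1969.

[4] A.V. Arutyunov. *Optimality Conditions: Abnormal and Degenerate Problems.* Kluwer, Dordrecht, 2000.

[5] A.V. Arutyunov and D.Yu. Karamzin. Square-root metric regularity and related stability theorems for smooth mappings. *SIAM Journal on Optimization*, 31:1380–1409, 2021.

[6] E.R. Avakov. Theorems on estimates in the neighborhood of a singular point of a mapping. *Mathematical Notes*, 47:425–432, 1990.

[7] C. Bessaga and A. Pełczyński. *Selected Topics in Infinite-Dimensional Topology.* PWN, Warsaw, 1975.

[8] F. Boarotto and A. Lerario. Homotopy properties of horizontal path spaces and a theorem of Serre in subriemannian geometry. *Communications in Analysis and Geometry*, 25:269–301, 2017.

[9] M. Buchner, J. Marsden, and S. Schecter. Applications of the blowing-up construction and algebraic geometry to bifurcation problems. *Journal of Differential Equations*, 48:404–433, 1983.

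[10] J. Dominy and H. Rabitz. Dynamic homotopy and landscape dynamical set topology in quantum control. *Journal of Mathematical Physics*, 53:082201, 2012.

[11] D. Ferus, H. Karcher, and H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Mathematische Zeitschrift*, 177:479–502, 1981.

[12] A.F. Izmailov. On certain generalizations of Morse's lemma. *Proceedings of the Steklov Institute of Mathematics*, 220:138–153, 1998.

[13] A.F. Izmailov and M.V. Solodov. The theory of 2-regularity for mappings with Lipschitzian derivatives and its applications to optimality conditions. *Mathematics of Operations Research*, 27:614–635, 2002.

[14] V. Klee. Convex bodies and periodic homeomorphisms in Hilbert space. *Transactions of the American Mathematical Society*, 74:10–43, 1953.

[15] A. Lerario, L. Rizzi, and D. Tiberio. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296.

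[16] J. Moser. On the volume elements on a manifold. *Transactions of the American Mathematical Society*, 120:286–294, 1965.

[17] V. Müller and Yu. Tomilov. Joint numerical ranges: recent advances and applications. *Concrete Operators*, 7:133–154, 2020.

[18] L.P. Rothschild and E.M. Stein. Hypoelliptic differential operators and nilpotent groups. *Acta Mathematica*, 137:247–320, 1976.

[19] T. Roubal. Anisotropic higher-order semiregularity of degenerate generalized equations. arXiv:2607.29114.

[20] H. Toruńczyk. Absolute retracts as factors of normed linear spaces. *Fundamenta Mathematicae*, 86:53–67, 1974.
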